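\documentclass[11pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm,empheq,xcolor}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=0.92in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\definecolor{myblue}{rgb}{0.9,0.9,0.98}
\newcommand*\bluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\overline{\mathbb D}}
\newcommand{\cN}{\mathcal N}
\newcommand{\BN}{Bo\c{t}--Nguyen}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
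\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{\textsf{\BN\ Acceleration, Ces\`aro Summability,\\ and the Zeros of a Hypergeometric Function}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bauschke and Gao observed that, for a linear operator, the accelerated fixed point algorithm of Bo\c{t} and Nguyen averages the orbit with a regular matrix. We ask which summability method this matrix defines. For every parameter $\alpha>2$, it sums exactly the same sequences as the Ces\`aro method of order $\alpha/2$. This characterizes convergence of the algorithm for arbitrary bounded linear operators on Banach spaces. For a larger family of algorithms, the analogous equivalence holds if and only if a Gauss hypergeometric function has no zero in the closed unit disc, and both cases occur. The number $\alpha/2$ also limits the acceleration: in Hilbert space, no nonexpansive operator, linear or not, has a nonconstant run with error $o(n^{-\alpha/2})$. For linear nonexpansive operators, we find all starting points with error $O(n^{-\alpha/2})$. Our formula for the weights also confirms the three conjectures of Bauschke and Gao.
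\end{abstract}

\section{Introduction}

Unless a Hilbert space is explicitly required,
\begin{empheq}[box=\bluebox]{equation}
\text{$X$ is a real Banach space.}
\end{empheq}
Given $T\colon X\to X$, $x_0\in X$, and $\alpha>2$, the basic form of the fast Krasnosel'ski\u{\i}--Mann algorithm of Bo\c{t} and Nguyen \cite{BN} sets $x_{-1}:=x_0$ and\footnote{Our $x_n$ is called $x_{n+1}$ in \cite{BG,BN}. The weights $c_{n,k}$ are indexed as in \cite{BG}.}
\begin{equation}\label{e:BN}
(\forall n\in\NN)\quad
x_{n+1}:=x_n+\frac{\alpha}{2(n+1+\alpha)}(Tx_n-x_n)+\frac{n+1}{n+1+\alpha}(Tx_n-Tx_{n-1}).
\end{equation}
They proved that if $X$ is a Hilbert space and $T$ is nonexpansive with $\Fix T\neq\varnothing$, then $(x_n)$ converges weakly to a fixed point and $\|x_n-Tx_n\|=o(1/n)$. Bo\c{t}, Chenchene, and Fadili \cite{BCF} extended this to a family with two more parameters, and Zhang, Zhou, and Zhang \cite{ZZZ} obtained strong convergence by adding an anchor. Our starting point is the following description of the linear case.

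\begin{fact}[Bauschke--Gao]\label{f:BG}
{\rm\cite[Theorems~4.4, 4.5, and 5.5]{BG}}
There are numbers $c_{n,k}>0$, $0\le k\le n$, depending only on $\alpha$, such that for linear $T$
\[
x_n=\sum_{k=0}^nc_{n,k}T^kx_0 .
\]
The matrix $(c_{n,k})$ has row sums $1$ and is regular, i.e., it preserves limits. If $X$ is a Hilbert space and $T$ is linear and nonexpansive, then $x_n\rightharpoonup P_{\Fix T}x_0$, with strong convergence when $\alpha=4$.
\end{fact}

A regular matrix is a summability method, and it can be applied to any sequence. This suggests a question which, to our knowledge, has not been raised: \emph{which sequences does the \BN\ matrix sum?} If it is equivalent to a classical method, one would also like to know what is gained in speed. Our \textbf{main results} are these:
\begin{itemize}
\item[\bf R1] The \BN\ matrix is \emph{equivalent to the Ces\`aro method of order $\alpha/2$}. This gives a necessary and sufficient condition for convergence of \eqref{e:BN} for every bounded linear $T$ and every $x_0$ (Corollary~\ref{c:BN}).
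\item[\bf R2] For the algorithms of \cite{BCF} with positive momentum coefficients, the matrix \emph{factors} into a weighted Ces\`aro mean and a convolution, up to a correction in the first column. Equivalence with the corresponding Ces\`aro method is decided by the \emph{zeros of a hypergeometric function}, and it can fail (Theorems~\ref{t:factor} and~\ref{t:main}).
\item[\bf R3] In Hilbert space, \eqref{e:BN} is \emph{never faster than $n^{-\alpha/2}$}, for any nonexpansive $T$ and any $x_0\notin\Fix T$. For linear $T$, this rate is reached exactly when $x_0-P_{\Fix T}x_0\in\ran(\Id-T)^{\alpha/2}$ (Theorems~\ref{t:limit} and~\ref{t:sat}).
\end{itemize}
As by-products, we prove Conjectures~6.1, 6.2, and 6.5 of \cite{BG}.

Section~\ref{s:ces} collects tools for Ces\`aro means, and Section~\ref{s:hyp} studies the hypergeometric function. We prove \textbf{R1} and \textbf{R2} in Section~\ref{s:main} and \textbf{R3} in Section~\ref{s:speed}. Section~\ref{s:shape} applies the factorization to the shape of the weights and lists what remains open.

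We write $\NN=\{0,1,\ldots\}$, $\DD=\{z\in\CC\mid|z|\le1\}$, $(a)_n=a(a+1)\cdots(a+n-1)$, and $(g*s)_n=\sum_{i=0}^ng_is_{n-i}$.

\section{Ces\`aro Means, Weights, and Convolutions}\label{s:ces}

For $\kappa\in\RR$, set $A_n^\kappa:=(\kappa+1)_n/n!$ if $n\in\NN$, and $A^\kappa_n:=0$ if $n<0$. Then
\[
\sum_{n\in\NN}A_n^\kappa z^n=(1-z)^{-\kappa-1},\qquad A^\kappa*A^\lambda=A^{\kappa+\lambda+1},\qquad A_n^\kappa=O(n^\kappa).
\]
If $\kappa>-1$, then $0<A_n^\kappa\sim n^\kappa/\Gamma(\kappa+1)$; if $\kappa\ge0$, then $A^\kappa$ is nondecreasing. In particular, $(a)_n/(b)_n=\Theta(n^{a-b})$ for $a,b>0$. In this section, we fix
\begin{empheq}[box=\bluebox]{equation}
\rho>0.
\end{empheq}

\begin{definition}[Ces\`aro method]
A sequence $s=(s_k)_{k\in\NN}$ in $X$ has the \emph{$(C,\rho)$ limit} $x$ if
\[
\frac1{A_n^\rho}\sum_{k=0}^nA_{n-k}^{\rho-1}s_k\to x.
\]
For $\kappa>0$, we denote by $\cN_\kappa$ the set of all $s$ with $\|(A^{\rho-1}*s)_n\|=o(n^{\rho+\kappa-1})$. Thus $\cN_1$ consists of the sequences with $(C,\rho)$ limit $0$.
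\end{definition}

The method $(C,\rho)$ is regular, and a sequence that has a $(C,\rho)$ limit is $O(n^\rho)$; see \cite[Chapter~V]{Hardy}.

\subsection*{Multiplication by Weights}

\begin{lemma}[weights]\label{l:weights}
Let $a,b,\kappa>0$ with $\kappa+a-b>0$, and set $w_k:=(a)_k/(b)_k$. Then $s\in\cN_\kappa$ if and only if $ws:=(w_ks_k)_{k\in\NN}\in\cN_{\kappa+a-b}$.
\end{lemma}
\begin{proof}
Since $a$ and $b$ may be interchanged, it is enough to prove ``only if''. Let $s\in\cN_\kappa$ and $S:=A^{\rho-1}*s$.

\emph{Case~1:} $a=b+1$.\\
Here $w_k=1+k/b$. From $jA_j^{\rho-1}=\rho A_{j-1}^\rho$ we get
\[
\sum_{k=0}^nA_{n-k}^{\rho-1}ks_k=nS_n-\rho\sum_{j=0}^{n-1}S_j=o(n^{\rho+\kappa}),
\]
so $ws\in\cN_{\kappa+1}$.

\emph{Case~2:} $a<b$.\\
Here $w_k=\int_0^1r^k\,d\mu(r)$, where $\mu$ is the beta distribution with parameters $a$ and $b-a$. As formal power series,
\[
(1-z)^{-\rho}\sum_kr^ks_kz^k=\Big(\frac{1-rz}{1-z}\Big)^{\rho}\sum_jr^jS_jz^j
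=\exp\Big(\rho\sum_{m\ge1}\frac{1-r^m}{m}z^m\Big)\sum_jr^jS_jz^j .
\]
The exponential has nonnegative coefficients. Integrating in $r$, we find numbers $M_{n,j}\ge0$, independent of $s$, with $(A^{\rho-1}*(ws))_n=\sum_{j=0}^nM_{n,j}S_j$. For $\lambda>b-a$, we apply this identity to the scalar sequence $A^{\lambda-1}$. Because $w_kA_k^{\lambda-1}\le C_\lambda A_k^{\lambda+a-b-1}$ for some constant $C_\lambda$, we obtain
\begin{equation}\label{e:test}
\sum_{j=0}^nM_{n,j}A_j^{\rho+\lambda-1}\le C_\lambda A_n^{\rho+\lambda+a-b-1}.
\end{equation}
Fix $\lambda$ with $b-a<\lambda<\kappa$. For each $\varepsilon>0$ there is $K$ with $\|S_j\|\le\varepsilon A_j^{\rho+\kappa-1}+KA_j^{\rho+\lambda-1}$ for all $j$. Using \eqref{e:test} for both $\kappa$ and $\lambda$ gives
\[
\varlimsup_{n\to\infty}\frac{\|(A^{\rho-1}*(ws))_n\|}{A_n^{\rho+\kappa+a-b-1}}\le C_\kappa\varepsilon,
\]
and hence $ws\in\cN_{\kappa+a-b}$.

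In general, pick $m\in\NN$ with $b+m>a$. Apply Case~1 to the pairs $(b+j+1,b+j)$ for $0\le j<m$, and then Case~2 to the pair $(a,b+m)$.
\end{proof}

\subsection*{Convolution with a Summable Sequence}

Let $W$ be the Banach algebra of power series with real, absolutely summable coefficients. \emph{Wiener's lemma} states that an element of $W$ without zeros in $\DD$ is invertible in $W$.

\begin{lemma}[convolutions]\label{l:conv}
Let $G(z)=\sum_ig_iz^i$ belong to $W$, with $G(0)\neq0$ and $G(1)\ne0$.
\begin{enumerate}
\item If $s\in\cN_1$, then $g*s\in\cN_1$.
\item If $G$ has no zero in $\DD$ and $g*s\in\cN_1$, then $s\in\cN_1$.
\item If $G(\zeta)=0$ for some $\zeta\in\DD$, then there is a complex sequence $s$ without a $(C,\rho)$ limit such that $g*s\in\cN_1$. If $|\zeta|<1$, one can take $s_k=\zeta^{-k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $S:=A^{\rho-1}*s$, so that $A^{\rho-1}*(g*s)=g*S$.

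(i): By dominated convergence, $\|(g*S)_n\|/A_n^\rho\le\sum_{i=0}^n|g_i|\,\|S_{n-i}\|/A_{n-i}^\rho\to0$.

(ii): Apply (i) to $1/G\in W$.

(iii): If $|\zeta|<1$, then $s_k=\zeta^{-k}$ grows exponentially, whereas $(g*s)_k=-\sum_{i>k}g_i\zeta^{i-k}\to0$. If $|\zeta|=1$, define $s$ by $S_n=\zeta^{-n}A_n^\rho$. Its Ces\`aro means $\zeta^{-n}$ diverge because $\zeta\ne1$. By dominated convergence,
$|(g*S)_n|/A_n^\rho=\big|\sum_{i=0}^ng_i\zeta^iA_{n-i}^\rho/A_n^\rho\big|\to|G(\zeta)|=0$.
\end{proof}

\begin{remark}[connections to works by Borwein and by Pitt]
Both lemmas are of a classical kind. For $b=\kappa=1$, Lemma~\ref{l:weights} is the equivalence of the generalized Ces\`aro methods of Borwein \cite{Borwein} with the ordinary ones. Inverting a convolution by Wiener's lemma is the standard route to Mercerian theorems; see \cite{Pitt}. We gave proofs in order to have all parameters and vector-valued sequences available.
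\end{remark}

\section{A Hypergeometric Function and Its Zeros}\label{s:hyp}

In this section and the next,
\begin{empheq}[box=\bluebox]{equation}\label{e:par}
0<\theta<\alpha,\qquad\rho:=\alpha-\theta,\qquad\gamma>0,
\end{empheq}
and
\begin{empheq}[box=\bluebox]{equation}\label{e:g}
g_i:=\frac{\theta\,(\gamma)_i}{(\gamma+\theta)_{i+1}}A_i^{-\rho},\qquad
G(z):=\sum_{i\in\NN}g_iz^i=\frac{\theta}{\gamma+\theta}\,{}_2F_1(1-\rho,\gamma;\gamma+\theta+1;z).
\end{empheq}
We have $g_i=O(i^{-\alpha-1})$, so $G\in W$. Euler's integral \cite[Theorem~2.2.1]{AAR}, extended to the unit circle by dominated convergence, reads
\begin{equation}\label{e:euler}
(\forall z\in\DD)\quad G(z)=\frac{g_0}{\mathrm B(\gamma,\theta+1)}\int_0^1r^{\gamma-1}(1-r)^\theta(1-zr)^{\rho-1}\,dr,
\end{equation}
where $\mathrm B$ is the beta function. In particular, $G>0$ on $[-1,1]$.

The next proof adapts the usual Green's formula argument for Jacobi matrices.

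\begin{proposition}[no zeros]\label{p:nozero}
If $\theta>(\alpha-1)/2$, then $G$ has no zero in $\DD$.
\end{proposition}
\begin{proof}
Suppose that $G(z)=0$ with $z\in\DD$. Then $z\notin\RR$, so $z=w^2$ with $\Imag w>0$ and $|w|\le1$. For $\nu>0$, set
\[
I_\nu:=\int_0^1r^{\nu-1}(1-r)^\theta(1-zr)^{\rho-1}\,dr .
\]
The derivative of $r^\nu(1-r)^{\theta+1}(1-zr)^\rho$ has integral $0$ over $[0,1]$, which means that
\[
\nu I_\nu-\big(\nu+\theta+1+(\nu+\rho)z\big)I_{\nu+1}+(\nu+\alpha+1)zI_{\nu+2}=0 .
\]
With $y_n:=w^nI_{n+\gamma}$ and $\nu=n+\gamma$, this becomes
\begin{equation}\label{e:jacobi}
\nu y_n+(\nu+\alpha+1)y_{n+2}=\big((\nu+\theta+1)w^{-1}+(\nu+\rho)w\big)y_{n+1}.
\end{equation}
We have $y_0=0$. If also $y_1=0$, then all $y_n$ would vanish, which is impossible because a nonzero integrable function on $[0,1]$ has a nonzero moment. Thus $y_1\ne0$.

Set $E_n:=\Imag(y_n\overline{y_{n+1}})$. Multiplying \eqref{e:jacobi} by $\overline{y_{n+1}}$ and taking imaginary parts yields
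\[
(\nu+\alpha+1)E_{n+1}=\nu E_n+(\Imag w)\Big[\frac{\nu+\theta+1}{|w|^2}-(\nu+\rho)\Big]|y_{n+1}|^2 .
\]
The bracket is positive since $\theta+1>\rho$. As $E_0=0$, we get $E_1>0$ and
\[
(\forall n\ge1)\quad E_n\ge E_1\frac{(\gamma+1)_{n-1}}{(\gamma+\alpha+2)_{n-1}}=\Theta(n^{-\alpha-1}).
\]
However, $(1-zr)^{\rho-1}$ is bounded on $[0,1]$, so $|y_n|=O(\mathrm B(n+\gamma,\theta+1))=O(n^{-\theta-1})$ and $E_n=O(n^{-2\theta-2})$. This contradicts $2\theta+2>\alpha+1$.
\end{proof}

\begin{proposition}[zeros]\label{p:zero}
Fix $\theta$ and $\gamma$. For all sufficiently large $\alpha$, the function $G$ has a zero in the open unit disc.
\end{proposition}
\begin{proof}
Let $\mu$ be the beta distribution with parameters $\gamma$ and $\theta+1$. By \eqref{e:euler}, $G(-z/\rho)/g_0\to\Phi(z):=\int e^{zr}\,d\mu(r)$ locally uniformly on $\CC$ as $\rho\to\infty$. The entire function $\Phi$ has exponential type. It is not of the form $e^{az+b}$, since $(\log\Phi)''(0)$ is the variance of $\mu$. By Hadamard's factorization theorem, $\Phi$ has a zero. By Hurwitz's theorem, $G$ has a zero of modulus $O(1/\rho)$.
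\end{proof}

\begin{example}\label{ex:33}
Let $(\alpha,\theta,\gamma)=(33,2,1)$. Then $G(z)/g_0=1-\frac{15}2z+\frac{87}2z^2-\cdots$ is a polynomial of degree $30$. Its zeros satisfy $\sum_j\zeta_j^{-2}=(15/2)^2-87<-30$, so $|\zeta_j|<1$ for some $j$.
\end{example}

\section{Factorization of the Weights and the Equivalence Theorem}\label{s:main}

With the parameters \eqref{e:par}, consider the iteration given by $x_{-1}:=x_0$ and
\begin{empheq}[box=\bluebox]{equation}\label{e:gen}
x_{n+1}:=x_n+\frac{\theta}{n+\gamma+\alpha}(Tx_n-x_n)+\frac{n+\gamma}{n+\gamma+\alpha}(Tx_n-Tx_{n-1}).
\end{empheq}
This is \cite[Algorithm~1]{BCF} with $\sigma=\gamma+\alpha$; there it is assumed that $1<\theta<\alpha-1$. The choice $\theta=\alpha/2$, $\gamma=1$ gives \eqref{e:BN}. For linear $T$, we have $x_n=p_n(T)x_0$, where $p_n(t)=\sum_kc_{n,k}t^k$, $p_{-1}=p_0=1$, and
\begin{equation}\label{e:rec}
(\nu+\alpha)c_{n+1,k}=(\nu+\rho)c_{n,k}+(\nu+\theta)c_{n,k-1}-\nu c_{n-1,k-1},\qquad\nu:=n+\gamma,
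\end{equation}
for $n,k\in\NN$, with $c_{n,-1}:=0$. For $n,k\in\NN$, define
\begin{equation}\label{e:h}
h_{n,k}:=\frac{(\gamma+1)_n}{(\gamma+\alpha)_n}\,A_{n-k}^{\rho-1}\,\frac{(\gamma+\theta)_k}{(\gamma+1)_k}
\qquad\text{and}\qquad
\varepsilon_n:=\frac{(\gamma)_{n+1}}{(\gamma+\theta)_{n+1}}=O(n^{-\theta}).
\end{equation}

The following formula is modelled on the classical representation of numerator polynomials in terms of orthogonal polynomials and their moments \cite[Section~3.5]{Szego}.

\begin{theorem}[factorization]\label{t:factor}
For all $n,k\in\NN$, with $\delta_{k,0}$ the Kronecker symbol,
\begin{equation}\label{e:closed}
c_{n,k}=\varepsilon_n\delta_{k,0}+\sum_{i\in\NN}g_ih_{n,k+i}.
\end{equation}
Equivalently, every sequence $s$ in $X$ satisfies
\begin{equation}\label{e:factor}
\sum_{k=0}^nc_{n,k}s_k=\varepsilon_ns_0+\sum_{k=0}^nh_{n,k}(g*s)_k .
\end{equation}
\end{theorem}
\begin{proof}
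Put $h_{-1,k}:=0$ and $\varepsilon_{-1}:=1$, and denote the right side of \eqref{e:closed} by $\tilde c_{n,k}$. The sum is finite. Since $\varepsilon_0+g_0=1$, the rows $n=-1$ and $n=0$ of $\tilde c$ equal $(1,0,0,\ldots)$. It remains to show that $\tilde c$ obeys \eqref{e:rec}.

\emph{Case~1:} $k\ge1$.\\
We first check \eqref{e:rec} for $h$. Set $j:=n+1-k$ and $u:=\gamma+k=\nu+1-j$. After division by $\frac{(\gamma+1)_n(\gamma+\theta)_{k-1}}{(\gamma+\alpha)_n(\gamma+1)_k}$, the required identity is
\[
\big[(\nu+1)(u+\theta-1)-(\nu+\theta)u\big]A_j^{\rho-1}
=\big[(\nu+\rho)(u+\theta-1)-(\nu+\alpha-1)u\big]A_{j-1}^{\rho-1}.
\]
(This includes $n=0$, where $A_{j-1}^{\rho-1}=0$.) The brackets equal $(\theta-1)j$ and $(\theta-1)(j-1+\rho)$, so the identity holds for every integer $j$. By linearity, $\sum_ig_ih_{n,k+i}$ obeys \eqref{e:rec} for $k\ge1$. The term $\varepsilon_n\delta_{k,0}$ enters only when $k=1$, and then it contributes $(\nu+\theta)\varepsilon_n-\nu\varepsilon_{n-1}=0$.

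\emph{Case~2:} $k=0$.\\
Since $(\rho-i)_n=(-1)^i(1-\rho)_i(\rho)_{n-i}$ for $0\le i\le n$, comparing residues gives the partial fraction expansion
\[
\frac{(x+\rho)_n}{(x)_{n+1}}=\sum_{i=0}^n\frac{A_i^{-\rho}A_{n-i}^{\rho-1}}{x+i}.
\]
Moreover, \eqref{e:g} shows that
\[
g_i\frac{(\gamma+\theta)_i}{(\gamma+1)_i}=\gamma A_i^{-\rho}\Big(\frac1{\gamma+i}-\frac1{\gamma+\theta+i}\Big).
\]
Taking $x=\gamma$ and $x=\gamma+\theta$, we conclude that
\[
\tilde c_{n,0}=\varepsilon_n+\frac{(\gamma)_{n+1}}{(\gamma+\alpha)_n}
\Big(\frac{(\gamma+\rho)_n}{(\gamma)_{n+1}}-\frac{(\gamma+\alpha)_n}{(\gamma+\theta)_{n+1}}\Big)
=\frac{(\gamma+\rho)_n}{(\gamma+\alpha)_n}.
\]
Hence $(\nu+\alpha)\tilde c_{n+1,0}=(\nu+\rho)\tilde c_{n,0}$, which is \eqref{e:rec}.
\end{proof}

We can now answer the question from the introduction.

\begin{theorem}[equivalence theorem]\label{t:main}
Let $(c_{n,k})$ be the matrix of \eqref{e:gen}, let $s$ be any sequence in $X$, and let $x\in X$.
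\begin{enumerate}
\item If $s$ has the $(C,\alpha-\theta)$ limit $x$, then $\sum_kc_{n,k}s_k\to x$.
\item If $G$ has no zero in $\DD$, then the converse of {\rm(i)} holds. This is so whenever $\theta>(\alpha-1)/2$.
\item If $G$ has a zero $\zeta\in\DD$, then the converse fails for some real sequence. If $|\zeta|<1$, then even $p_n(1/\zeta)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both methods have row sums $1$ (take $T=\Id$ in \eqref{e:gen}), so we may assume that $x=0$. Let $w_k:=(\gamma+\theta)_k/(\gamma+1)_k$. The first factor of $h_{n,k}$ is $\Theta(n^{1-\alpha})$, and $\alpha-1=\rho+\theta-1$. Therefore \eqref{e:factor} and Lemma~\ref{l:weights} yield
\[
\sum_{k=0}^nc_{n,k}s_k\to0
\quad\Longleftrightarrow\quad w\,(g*s)\in\cN_\theta
\quad\Longleftrightarrow\quad g*s\in\cN_1 .
\]
Now apply Lemma~\ref{l:conv} and Proposition~\ref{p:nozero}. For (iii), work in $X=\CC$ and pass to the real or the imaginary part.
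\end{proof}

\begin{corollary}[\BN\ is Ces\`aro of order $\alpha/2$]\label{c:BN}
For every $\alpha>2$, the matrix of Fact~\ref{f:BG} and the method $(C,\alpha/2)$ sum the same sequences to the same limits. In particular, if $T\colon X\to X$ is bounded and linear, then the iterates \eqref{e:BN} satisfy
\[
x_n\to x\quad\Longleftrightarrow\quad\frac1{A_n^{\alpha/2}}\sum_{k=0}^nA_{n-k}^{\alpha/2-1}T^kx_0\to x ,
\]
and the same equivalence holds for weak convergence.
\end{corollary}
\begin{proof}
Take $\theta=\alpha/2$ and $\gamma=1$ in Theorem~\ref{t:main}. For weak convergence, apply the scalar case to $(x^*(T^kx_0))_{k\in\NN}$ for each $x^*\in X^*$.
\end{proof}

The next consequence contains \cite[Conjecture~6.1]{BG}.

\begin{corollary}[strong convergence]
Let $X$ be reflexive and let $T$ be linear with $\sup_k\|T^k\|<\infty$. For all parameters \eqref{e:par}, the iterates \eqref{e:gen} converge strongly to the projection of $x_0$ onto $\Fix T$ along $\overline{\ran}(\Id-T)$. For nonexpansive $T$ on a Hilbert space, this limit is $P_{\Fix T}x_0$.
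\end{corollary}
\begin{proof}
By the mean ergodic theorem, $X=\Fix T\oplus\overline{\ran}(\Id-T)$, and the sum is orthogonal in the last case. For power-bounded $T$, this decomposition implies that the stated projection is the $(C,\rho)$ limit of $(T^kx_0)$ for every $\rho>0$ \cite[Corollary~3.4]{AGL}. Apply Theorem~\ref{t:main}(i).
\end{proof}

Unbounded orbits distinguish the different parameters.

\begin{example}[matrices]
Let $X=\RR^d$. Then \eqref{e:BN} converges for every $x_0$ if and only if all eigenvalues of $T$ lie in $\DD$, the Jordan blocks for the eigenvalue $1$ have size $1$, and those for the other eigenvalues of modulus $1$ have size less than $1+\alpha/2$.

To see this, let $\beta=\alpha/2$ and consider a block $J$ of size $m$ with eigenvalue $\lambda$. The upper triangular entries of $\sum_kA_{n-k}^{\beta-1}J^k$ are the $n$th coefficients of $z^j(1-z)^{-\beta}(1-\lambda z)^{-j-1}$, $0\le j<m$. They equal $A_{n-j}^{\beta+j}$ if $\lambda=1$. By singularity analysis \cite[Chapter~VI]{FS}, they are $O(n^{\beta-1})$ if $|\lambda|<1$, and $(K_j+o(1))n^j\lambda^n+O(n^{\beta-1})$ with $K_j\neq0$ in the remaining cases. Divide by $A_n^\beta$ and use Corollary~\ref{c:BN}.
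\end{example}

\begin{example}[convergence for an expanding map]
The parameters of Example~\ref{ex:33} are admissible in \cite{BCF}. Let $\zeta$ be a zero of $G$ with $|\zeta|<1$, and let $T$ be multiplication by $1/\zeta$ on $\CC=\RR^2$. Every nonzero orbit grows exponentially, so no Ces\`aro method sums it. Nevertheless, \eqref{e:gen} converges to $0$ from every starting point. By Proposition~\ref{p:zero}, such a $T$ exists for any fixed $\theta$ and $\gamma$ once $\alpha$ is large.
\end{example}

\section{The Speed of \BN\ Acceleration}\label{s:speed}

From now on we consider \eqref{e:BN} only, that is,
\begin{empheq}[box=\bluebox]{equation}
\alpha>2,\qquad\beta:=\alpha/2=\theta=\rho,\qquad\gamma=1,\qquad\text{and $X$ is a real Hilbert space.}
\end{empheq}
Equivalent methods need not be equally fast. For $T=0$, the $(C,\beta)$ means of the orbit are $\frac{\beta}{n+\beta}x_0$, while $x_n=c_{n,0}x_0$ with $c_{n,0}=(\beta+1)_n/(\alpha+1)_n=\Theta(n^{-\beta})$. We show that no nonexpansive operator gives a better order than $T=0$.

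\subsection*{A Lower Bound for Every Nonexpansive Operator}

\begin{theorem}[speed limit]\label{t:limit}
Let $T\colon X\to X$ be nonexpansive, not necessarily linear, and let $x_0\ne Tx_0$.
\begin{enumerate}[itemsep=0.4em]
\item For all $y\in\Fix T$ and $n\in\NN$, we have $\|x_{n-1}-y\|+\|x_n-y\|\ge\|x_0-Tx_0\|/\sqrt{A_n^\alpha}$.
\item No $x_n$ is a fixed point, and $\varlimsup_{n}n^{\alpha/2}\|x_n-Tx_n\|\ge\sqrt{\Gamma(\alpha+1)}\,\|x_0-Tx_0\|$.
\item If $T$ has a Lipschitz constant $L<1$ and $y=Ty$, then $\|x_n-y\|=\Theta(n^{-\alpha/2})$.
\end{enumerate}
In particular, the convergence is never linear.
\end{theorem}
\begin{proof}
Set
\[
u_n:=Tx_{n-1}-x_n,\qquad d_n:=x_n-x_{n-1},\qquad e_n:=Tx_n-Tx_{n-1},\qquad v_n:=Tx_n-x_n .
\]
Then \eqref{e:BN} reads $(n+1+\alpha)d_{n+1}=\beta v_n+(n+1)e_n$, and therefore
\begin{equation}\label{e:pm}
u_{n+1}+d_{n+1}=v_n=u_n+e_n,\qquad u_{n+1}-d_{n+1}=\frac{n+1}{n+1+\alpha}(u_n-e_n).
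\end{equation}
We take the inner product of these two equations and use $\|e_n\|\le\|d_n\|$:
\[
A_{n+1}^\alpha\big(\|u_{n+1}\|^2-\|d_{n+1}\|^2\big)=A_n^\alpha\big(\|u_n\|^2-\|e_n\|^2\big)\ge A_n^\alpha\big(\|u_n\|^2-\|d_n\|^2\big).
\]
Since $u_0=v_0$ and $d_0=0$, it follows that
\begin{equation}\label{e:energy}
(\forall n\in\NN)\quad A_n^\alpha\big(\|u_n\|^2-\|d_n\|^2\big)\ge\|v_0\|^2 .
\end{equation}

(i): Combine \eqref{e:energy} with $\|u_n\|\le\|x_{n-1}-y\|+\|x_n-y\|$.

(ii): Let $H_n:=A_n^\alpha(u_n-d_n)$. By \eqref{e:energy}, $\langle H_{n+1},v_n\rangle\ge\|v_0\|^2$, so $v_n\ne0$. By \eqref{e:pm} and $e_n-d_n=v_n-v_{n-1}$, we have $H_{n+1}=H_n-A_n^\alpha(v_n-v_{n-1})$. Induction gives
\[
V_n:=H_{n+1}+A_n^\alpha v_n=v_0+\sum_{k=0}^n(A_k^\alpha-A_{k-1}^\alpha)v_{k-1}.
\]
Now $\langle V_n,v_n\rangle\ge\|v_0\|^2+A_n^\alpha\|v_n\|^2\ge2\sqrt{A_n^\alpha}\,\|v_0\|\|v_n\|$, so $\|V_n\|\ge2\sqrt{A_n^\alpha}\,\|v_0\|$. On the other hand, $\sum_{k=0}^n(A_k^\alpha-A_{k-1}^\alpha)/\sqrt{A_k^\alpha}\le2\sqrt{A_n^\alpha}$ and $A_n^\alpha\to\infty$. Hence $\varlimsup_k\sqrt{A_k^\alpha}\,\|v_{k-1}\|\ge\|v_0\|$, which is the claim.

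(iii): With $\eta_n:=\beta/(n+1+\beta)$, we can rewrite \eqref{e:pm} as
\begin{equation}\label{e:szego}
(1+\eta_n)u_{n+1}=u_n+\eta_ne_n,\qquad(1+\eta_n)d_{n+1}=\eta_nu_n+e_n .
\end{equation}
Since $c_{n,0}=(1+\eta_n)c_{n+1,0}$, the numbers $U_n:=\|u_n\|/c_{n,0}$ and $D_n:=\|d_n\|/c_{n,0}$ satisfy
\[
U_{n+1}\le U_n+\eta_nD_n,\qquad D_{n+1}\le\eta_nU_n+LD_n .
\]
Thus $Z_n:=U_n+\eta_nD_n/(1-L)$ obeys $Z_{n+1}\le(1+\eta_n^2/(1-L))Z_n$. As $\sum_n\eta_n^2<\infty$, the sequence $(U_n)$ is bounded, and so $D_n\to0$. By \eqref{e:energy}, $\inf_nU_n>0$. Therefore $\|v_n\|=\|u_{n+1}+d_{n+1}\|=\Theta(n^{-\beta})$. Finally, $\|v_n\|/2\le\|x_n-y\|\le\|v_n\|/(1-L)$.
\end{proof}

\begin{remark}[connections to works by Park and Ryu, and by Szeg\H{o}]
Complexity bounds such as that of Park and Ryu \cite{PR} exhibit a hard operator for a given number of steps. Theorem~\ref{t:limit} concerns one algorithm, but it holds for every operator. For scalar $T$, \eqref{e:szego} is a Szeg\H{o} recursion, and \eqref{e:energy} was suggested by its Christoffel--Darboux formula \cite[Section~11.4]{Szego}.
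\end{remark}

\subsection*{The Starting Points That Attain the Bound}

Let $b_{n,k}:=A_k^{\beta-1}A_{n-k}^{\beta-1}/A_n^{\alpha-1}$ be the symmetric beta-binomial weights of \cite[Section~3]{BG}, and let $q_n(t):=\sum_kb_{n,k}t^k$. For the present parameters, $h_{n,k}=2b_{n+1,k+1}$, so Theorem~\ref{t:factor} becomes
\begin{empheq}[box=\bluebox]{equation}\label{e:cb}
c_{n,k}=\frac{\delta_{k,0}}{A_{n+1}^\beta}+\sum_{i\in\NN}2g_i\,b_{n+1,k+1+i},\qquad
2g_i=f_i-f_{i+1},\qquad f_i:=\frac{(1-\beta)_i}{(1+\beta)_i}.
\end{empheq}
For $\alpha=4$, the sum is $\frac43b_{n+1,k+1}-\frac13b_{n+1,k+2}$, and we recover \cite[Proposition~5.1]{BG}.

If $T$ is linear and nonexpansive, then $F\mapsto F(T)$ is a homomorphism on $W$, and \emph{von Neumann's inequality} gives $\|F(T)\|\le\max_{|t|=1}|F(t)|$. In particular, $(\Id-T)^\beta$ is well defined.

\begin{theorem}[saturation class]\label{t:sat}
Let $T\colon X\to X$ be linear and nonexpansive. Then
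\[
\|x_n-P_{\Fix T}x_0\|=O(n^{-\alpha/2})\quad\Longleftrightarrow\quad x_0-P_{\Fix T}x_0\in\ran(\Id-T)^{\alpha/2}.
\]
\end{theorem}
\begin{proof}
Since $p_n(1)=1$, we may assume that $P_{\Fix T}x_0=0$.

``$\Leftarrow$'': By von Neumann's inequality, it suffices to show that $|1-t|^\beta|p_n(t)|=O(n^{-\beta})$ uniformly for $|t|=1$. By \eqref{e:cb},
\[
p_n(t)=\frac1{A_{n+1}^\beta}+\sum_{i\in\NN}2g_it^{-i-1}\Big(q_{n+1}(t)-\sum_{m=0}^ib_{n+1,m}t^m\Big).
\]
Here $\sum_{m\le i}b_{n+1,m}\le A_i^\beta A_{n+1}^{\beta-1}/A_{n+1}^{\alpha-1}$ and $\sum_i|g_i|A_i^\beta<\infty$. Hence $|p_n(t)|\le C(|q_{n+1}(t)|+n^{-\beta})$ for a constant $C$. Write $t=e^{2\mathrm i\varphi}$ with $0\le\varphi\le\pi$. Then $|1-t|=2\sin\varphi$ and $|q_n(t)|=|C_n^{\beta}(\cos\varphi)|/A_n^{\alpha-1}$, where $C_n^\beta$ is the Gegenbauer polynomial \cite[(4.9.19)]{Szego}. The classical uniform bound $(\sin\varphi)^\beta|C_n^\beta(\cos\varphi)|=O(n^{\beta-1})$ \cite[(7.33.6)]{Szego} gives the claim.

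``$\Rightarrow$'': Put $y_n:=A_n^{\alpha-1}p_{n-1}(t)$. Then $y_0=1$, $y_1=\alpha$, and \eqref{e:rec} gives
\[
(\forall n\ge1)\quad(n+1)y_{n+1}=(n+\beta)(1+t)y_n-(n-1+\alpha)ty_{n-1}.
\]
Each $p_n$ has norm $1$ in $W$ by Fact~\ref{f:BG}, so $Y(z,t):=\sum_ny_nz^n$ converges in $W$ for $0\le z<1$. With $w:=(1-z)(1-tz)$, the recursion says that $w\,\partial_zY+\beta(\partial_zw)Y=\beta(1-t)$. Therefore
\begin{equation}\label{e:gf}
(1-tz)^\beta(1-z)^\beta Y(z,t)=1+\beta(1-t)\int_0^z(1-r)^{\beta-1}(1-tr)^{\beta-1}\,dr .
\end{equation}
As $z\uparrow1$, we have $(1-tz)^\beta\to(1-t)^\beta$ in $W$, and the right side converges in $W$ to
\[
F(t):=1+(1-t)\sum_{i\in\NN}f_it^i=2+2\sum_{k\ge1}\frac{(-\beta)_k}{(\beta+1)_k}t^k .
\]
By Gauss's summation formula \cite[Theorem~2.2.2]{AAR}, the Fourier coefficients of index $\pm k$ of $|1-t|^{2\beta}$ on the unit circle are
\[
\sum_{j\in\NN}A_j^{-\beta-1}A_{j+k}^{-\beta-1}=K\frac{(-\beta)_k}{(\beta+1)_k},\qquad K:=\frac{\Gamma(2\beta+1)}{\Gamma(\beta+1)^2}.
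\]
Thus $\Real F(t)=1+|1-t|^{2\beta}/K$ on the circle, and so $\Real F\ge1$ on $\DD$. By Wiener's lemma, $1/F\in W$.

Now suppose that $\|x_n\|=O(n^{-\beta})$. Then $A_n^{\alpha-1}\|x_{n-1}\|=O(A_n^{\beta-1})$, so $(1-z)^\beta Y(z,T)x_0$ stays bounded as $z\uparrow1$. Let $y$ be one of its weak cluster points. From \eqref{e:gf} we get $(\Id-T)^\beta y=F(T)x_0$, and hence $x_0=(\Id-T)^\beta(1/F)(T)y$.
\end{proof}

\begin{remark}[connections to earlier saturation results]
Butzer and Westphal \cite{BW} showed that ordinary ergodic means saturate at the order $1/n$, which in Hilbert space is reached exactly on $\Fix T\oplus\ran(\Id-T)$. Slower rates on the ranges of fractional powers were studied by Derriennic and Lin \cite{DL}, and the weak compactness step above is standard in this theory. Kindermann \cite{Kin} used Gegenbauer polynomials to explain the semi-saturation of Nesterov's method for linear ill-posed problems. That is a different iteration, with a self-adjoint operator.
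\end{remark}

\section{The Shape of the \BN\ Distribution}\label{s:shape}

Formula \eqref{e:cb} also settles the two conjectures of \cite{BG} about the weights themselves. We begin with a quantitative form of \cite[Conjecture~6.2]{BG}.

\begin{proposition}[distance to the beta-binomial distribution]
We have $\max_k|c_{n,k}-b_{n,k}|=O(n^{-\min\{2,\beta\}})=o(1/n)$.
\end{proposition}
\begin{proof}
Uniformly for integers $m\le n+2$, we have $A_m^{\beta-1}=O(n^{\beta-1})$ and $A_m^{\beta-1}-A_{m-1}^{\beta-1}=A_m^{\beta-2}=O(n^{\max\{\beta-2,0\}})$. Also $A_{n+1}^{\alpha-1}/A_n^{\alpha-1}=1+O(1/n)$. Hence both $b_{n+1,k+1}-b_{n+1,k}$ and $b_{n+1,k+1}-b_{n,k}$ are $O(n^{-\min\{2,\beta\}})$, uniformly in $k$. Now use \eqref{e:cb}, noting that $\sum_i2g_i=f_0=1$ and $\sum_ii|g_i|<\infty$.
\end{proof}

The next result is \cite[Conjecture~6.5]{BG}.

\begin{theorem}[unimodality]
For every $\alpha>2$ and $n\ge1$, the sequence $(c_{n,k})_{1\le k\le n}$ is unimodal.
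\end{theorem}
\begin{proof}
We may assume that $n\ge3$. Write $N:=n+1$, $b_k:=b_{N,k}$, and $r_k:=\sum_{i\in\NN}f_ib_{k+i}$ for $1\le k\le N$. By \eqref{e:cb},
\begin{equation}\label{e:cr}
c_{n,k}=b_k+\Delta_k,\qquad\text{where }\Delta_k:=r_{k+1}-r_k\text{ and }1\le k\le n.
\end{equation}

\textbf{Step 1:} A first-order recursion.\\
Let $1\le k\le n$ and $j:=N-k$. By the definition of $b$,
\[
\tau_i:=f_i(k+i+\beta)(j-i)b_{k+i}=f_i(k+i+1)(j-i-1+\beta)b_{k+i+1}.
\]
Consequently,
\begin{align*}
(k+\beta)jf_ib_{k+i+1}-\tau_i&=(i+1-\beta)f_i\,(k+i+1-j)b_{k+i+1},\\
k(j+\beta)f_{i+1}b_{k+i+1}-\tau_{i+1}&=(i+1+\beta)f_{i+1}\,(k+i+1-j)b_{k+i+1}.
\end{align*}
The right sides coincide. Subtracting and summing over $i\in\NN$, we obtain
\begin{equation}\label{e:first}
(k+\beta)j\,r_{k+1}-k(j+\beta)r_k=\beta(j-k)b_k .
\end{equation}
The reflected sequence $(r_{N+1-k})$ also solves \eqref{e:first}. The two solutions agree at $k=\lceil N/2\rceil$: this is trivial for odd $N$, and it follows from \eqref{e:first} with $k=j$ for even $N$. Hence $r_k=r_{N+1-k}$ for all $k$.

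\textbf{Step 2:} A change of unknowns.\\
For $1\le l\le N$, put $m:=N+1-l$, $\delta:=m-l$, $K:=(l-1)(m-1)$, and
\[
\omega_l:=\frac{b_l}{m(l+\beta-1)}=\frac{b_{l-1}}{l(m+\beta-1)}>0 .
\]
Define $\mu_l$ by
\[
r_l/\omega_l=lm+\beta-1-\frac{\beta-1}{\beta+1}(1-\mu_l)K .
\]
For $l\in\{1,N\}$ this equation holds automatically, because $r_1=r_N=b_N=b_0$, and we set $\mu_l:=0$. By Step~1, $\mu_l=\mu_m$. Substituting into \eqref{e:first} with $k=l-1$ (if $l\ge2$) and with $k=l$ (if $l\le n$) gives
\begin{equation}\label{e:Delta}
\begin{aligned}
\Delta_{l-1}&=\frac{\beta(\beta-1)}{\beta+1}\,\omega_l(\delta+1)\Big(1-\mu_l\frac{m-1}{m+\beta}\Big),\\
\Delta_{l}&=\frac{\beta(\beta-1)}{\beta+1}\,\omega_l(\delta-1)\Big(1-\mu_l\frac{l-1}{l+\beta}\Big).
\end{aligned}
\end{equation}
For $1\le k<j=N-k$, we equate the two resulting expressions for $\Delta_k$ and find
\[
\frac{(j^2-1)(k+\beta-1)}{j+\beta}\,\mu_{k+1}-\frac{(k^2-1)(j+\beta-1)}{k+\beta}\,\mu_k=(\beta-2)(j-k).
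\]
The first fraction exceeds the second by $(j-k)/M_k$, where
\[
M_k:=\frac{kj+\beta N+\beta^2}{(2\beta-1)(kj+1)+(\beta^2-\beta+1)N}>0 .
\]
So $\mu_{k+1}$ is a convex combination of $\mu_k$ and $(\beta-2)M_k$. We have $M_1=\frac{N+\beta-1}{\beta N}\ge\frac1{2\beta-1}$ and $kj\ge N-1$, whence $M_k\le M_1$. By induction and symmetry,
\begin{equation}\label{e:mu}
\text{every $\beta\mu_l$ lies between $0$ and $(\beta-2)(N+\beta-1)/N$.}
\end{equation}

\textbf{Step 3:} The signs of the differences.\\
Let $2\le l\le n$. Since $b_l-b_{l-1}=(\beta-1)\omega_l\delta$, equations \eqref{e:cr} and \eqref{e:Delta} yield $c_{n,l}-c_{n,l-1}=(\beta-1)\omega_lE$, where
\[
E:=\delta-\frac{2\beta}{\beta+1}+\beta\mu_lR,\qquad
R:=\frac{\delta^2+n+2K/(\beta+1)}{Q},
\]
and $Q:=(l+\beta)(m+\beta)=K+(\beta+1)(N+\beta)$.

\emph{Case~1:} $\beta\ge2$.\\
Then $\mu_l\ge0$, so $E>0$ if $\delta\ge2$. Let $\delta\le-1$. Since $1\le|\delta|\le n$ and $K\le N^2$, we have
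\[
\delta^2+n\le N|\delta|,\qquad(\beta-2)(N+\beta-1)\le Q,\qquad(N+\beta-1)K/N\le Q .
\]
With \eqref{e:mu}, this gives $\beta\mu_lR\le|\delta|+2(\beta-2)/(\beta+1)$, and so $E<0$.

\emph{Case~2:} $1<\beta<2$.\\
Then $-1\le-\beta(2-\beta)\le\beta\mu_l\le0$, so $E<0$ if $\delta\le1$. Let $\delta\ge3$. From $Q\ge3(\delta+3)$ and $Q\ge n+K$ we get $R\le\frac{\delta^2}{3(\delta+3)}+1\le\frac\delta3+\frac12$. Hence $E\ge\frac23\delta-\frac{11}6>0$.

As $l$ increases, $\delta$ decreases in steps of $2$. In both cases, the differences are therefore first positive and then negative, with at most one undetermined sign in between. This proves unimodality.
\end{proof}

\begin{remark}[what remains open]
Theorem~\ref{t:main} reduces equivalence to the location of the zeros of $G$, but Propositions~\ref{p:nozero} and~\ref{p:zero} do not give the exact boundary of the zero-free parameter region. We have also not treated $\gamma\le0$ or $x_{-1}\neq x_0$, and we do not know whether the lower bound of order $n^{-\alpha/2}$ holds for nonlinear operators outside Hilbert space.
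\end{remark}

\end{document}
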